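\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\title{Stable Blockchain Sharding in Synchronous Networks:\\
A Short Proof by First-Fit Booking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sharded blockchain must order conflicting transactions while new ones keep
arriving. Consider $s\ge2$ synchronous shards and an adversary with injection
rate $\rho$ and burstiness $b\ge1$. Each transaction accesses at most $k$
shards, all within distance $d\ge1$ of the shard where it is generated.
Adhikari, Busch and Kowalski (SPAA 2024) showed that a fully distributed
scheduler can be stable for
$\rho\le\frac{1}{c_1d\log^2s}\max\{\frac1k,\frac1{\sqrt s}\}$, where $c_1$ is
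a constant. We give a short, self-contained proof of this result, including
its queue and latency bounds, by using a different scheduler. It is
deterministic, has no clusters or leaders, and does not know $\rho$, $b$, $k$
or $d$. Its analysis consists of one counting lemma and one parity argument.
The proof also saves a logarithm: with $m=\min\{k,\sqrt{2s}\}$ and
$\rho\le1/(160\,dm\log s)$, at most $2bs$ transactions are pending at a time
and the latency is at most $160\,bdm\log s$. The same counting lemma gives
their bounds for shards at unit distance.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A sharded blockchain spreads its accounts over $s$ groups of nodes, called
\emph{shards}, each with a ledger of its own. Transactions that use different
shards can commit in parallel, while those that meet in a shard must take
turns. A scheduler chooses the turns. It is \emph{stable} if the number of
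pending transactions stays bounded.

Adhikari, Busch and Kowalski~\cite{ABK24} studied stability against an
adversary who, in any $t$ consecutive rounds, generates at most $\rho t+b$
transactions accessing any one shard. Each transaction appears at a
\emph{home shard} and accesses at most $k$ \emph{destination shards}, all
within distance $d$ of its home. Their main result~\cite[Theorem~3]{ABK24} is
a deterministic scheduler without a central authority such that, for some
constant $c_1$, whenever $b\ge1$ and
\begin{equation}
\label{eq:rate}
\rho\le\frac{1}{c_1d\log^2s}\cdot\max\Big\{\frac1k,\frac1{\sqrt s}\Big\},
\end{equation}
every execution satisfies
\begin{equation}
\label{eq:bounds}
\text{pending transactions}\le4bs,\qquad
\text{latency}\le2c_1bd\log^2s\cdot\min\{k,\lceil\sqrt s\,\rceil\}.
\end{equation}

Their proof starts from a hierarchy of sparse covers of the
network~\cite{GHR06}. A leader in each cluster colors a conflict graph in
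every epoch, old transactions are periodically recolored, and destinations
sort their queues by a four-part priority. The analysis treats one cluster,
with separate cases for light and heavy transactions, and then combines all
layers and sublayers. We show that these steps can be dropped. It is enough
for each transaction to take the first free slot in each of a short sequence
of calendars, and to use each slot to book the next.

\paragraph{Contributions}
We work in the synchronous model of~\cite{ABK24}, with $s\ge2$ and $b,d\ge1$.
(The bound~\eqref{eq:rate} is undefined for $s=1$ or $d=0$.) Logarithms are
binary, and
\[
m=\min\{k,\sqrt{2s}\}.
\]
\begin{itemize}
\item \emph{Fully Distributed Scheduler:} For arbitrary distances and
$\rho\le1/(160\,dm\log s)$, we obtain at most $2bs$ pending transactions and
latency at most $160\,bdm\log s$ (Theorem~\ref{thm:main}). This gives
\eqref{eq:bounds} under \eqref{eq:rate} with $c_1=230$, with a factor $\log s$
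to spare in both rate and latency. Messages travel only between the home and
the destinations of a transaction. The proof is Lemma~\ref{lem:count},
Lemma~\ref{lem:safe} and a geometric sum, and it uses no outside result.

\item \emph{Scheduler for Uniform Model:} For unit distances and
$\rho\le1/(8m+5)$, one calendar suffices, and we obtain at most $2bs$ pending
transactions and latency at most $8bm+4$ (Theorem~\ref{thm:uniform}). This
implies the bounds of~\cite[Theorem~2]{ABK24}.
\end{itemize}
In~\cite{ABK24} each of these guarantees is stated for the algorithm built to
achieve it. Replacing that algorithm is the source of our simplification: we
prove the same guarantees in the same model, and make no claim about the
original pseudocode. We do not revisit the separate impossibility bound
of~\cite[Theorem~1]{ABK24}.

\paragraph{Paper Organization}
Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and the
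model. The counting lemma is in Section~\ref{sec:count}.
Section~\ref{sec:uniform} applies it to unit distances, and
Section~\ref{sec:distributed}, which does not depend on
Section~\ref{sec:uniform}, proves the main theorem.
Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

Adversarial queuing theory is due to Borodin \emph{et al.}~\cite{BKRSW01}.
Busch \emph{et al.}~\cite{BCKP22} applied it to transactional memory, and
\cite{ABK24} carried their analysis over to sharding. We keep their device of
choosing a time window so short that at most $2b$ transactions per shard
arrive in it. The voting protocol and the aligned time intervals of doubling
length are taken from~\cite{ABK24}. Both papers obtain their square-root
bounds by separating light from heavy transactions, much as short and long
paths are separated in optical routing~\cite{ABCRSS96}. The sum in
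Lemma~\ref{lem:count} is a form of that count which needs no cases.

Later distributed schedulers for sharding still use clusters and leaders.
Adhikari, Busch and Popovic treat batches~\cite{ABP24} and competitive
latency~\cite{ABP25}. The closest sequel on stability is~\cite{ABK25}, in
which leaders fetch account states and pre-commit whole batches. It allows
partial synchrony and a rate of order
$\max\{1/k,1/\sqrt s\}/(\log D\log s)$, where $D$ is the network diameter.
However, its queue and latency bounds involve a delay bound for the whole
network rather than $d$. That theorem and ours are therefore incomparable.

Our mechanism is built from classical ideas. Competing up a binary tree of
identifiers is the tournament of Peterson and Fischer~\cite{PF77}. Merging two
colorings by letting one color class choose at a time is standard in
distributed coloring~\cite{AGLP89,KW06}. Awerbuch and Saks~\cite{AS90}, and
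Bar-Ilan and Peleg~\cite{BP92}, schedule dynamically arriving jobs with a
response time governed by the number of conflicts and the length of the
identifiers. Our tree of calendars should be viewed as a version of these
ideas. Assigning execution times by incremental greedy coloring appears
in~\cite{BHPS22,ABP25}, and our uniform scheduler replicates this rule in the
manner of Lamport~\cite{Lam78}. Our contribution is to combine these tools so
that they handle unequal distances with no known bound and yield a short
proof of adversarial stability.

\section{Technical Preliminaries}
\label{sec:prelim}

\paragraph{Blockchain Sharding}
The shards $S_1,\dots,S_s$ run in synchronous rounds $0,1,2,\dots$. As
in~\cite{ABK24}, consensus inside a shard and reliable delivery between shards
are given, so a shard behaves as one reliable processor. A message sent in
round $t$ over distance $q$ is available in round $t+q$. Distances between
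distinct shards equal $1$ in the \emph{uniform model} and are arbitrary
positive integers in the \emph{non-uniform model}. A shard can process only
one subtransaction per round. Again as in~\cite{ABK24}, this limit does not
apply to scheduling messages or to local computation on them. Each shard knows
$s$, its index, the round number and its distances to the other shards.

\paragraph{Transactions and Subtransactions}
A transaction $T$ has a home shard and a set $A(T)$ of destination shards,
with $1\le|A(T)|\le k$. It has one subtransaction for each destination,
consisting of a condition and an action. Let $d_T$ be the largest distance
from its home to a destination, or $1$ if the home is the only destination.
Thus $1\le d_T\le d$. We say that distinct transactions \emph{conflict}
whenever they have a common destination. This includes every conflict over an
account.

\paragraph{Frames and Exchanges}
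A \emph{scale} is a number $r\in\{1,2,4,\dots\}$. For $j\ge0$, the
\emph{frame} of scale $r$ and index $j$ is the interval of rounds
$[4rj,4r(j+1))$. Any two frames are nested or disjoint. If $r\ge d_T$, then
$T$ can complete an \emph{exchange} inside a frame of scale $r$. It has four
steps, taken $0$, $r$, $2r$ and $3r$ rounds after the frame begins: the home
sends a request to all destinations, they reply, the home sends a decision,
and they apply it.

The voting protocol of~\cite{ABK24} is an exchange. Each destination checks
its subtransaction and replies with a \emph{vote}. The home decides to commit
if all votes are positive and to abort otherwise. When this decision is
applied, $T$ \emph{finishes}. Call a scheduler \emph{safe} if no shard votes
on two transactions in intersecting frames. Under a safe scheduler a shard
handles one subtransaction at a time, and its accounts do not change between
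a vote and the decision on it. All parts of a transaction commit in the same
round, so conflicting transactions have the same order in every ledger.

\paragraph{Adversarial Model}
Fix $0<\rho\le1$ and $b\ge1$. For every shard and every interval of $t$
rounds, at most $\rho t+b$ transactions generated in the interval have that
shard as a destination. The scheduler is not told $\rho$, $b$, $k$ or $d$.

\paragraph{Performance Metrics}
A transaction generated in round $g$ and finishing in round $f$ is
\emph{pending} in rounds $g,\dots,f$, and its \emph{latency} is $f-g$. One
that never finishes is pending forever.

\section{Upper Bound on First-Fit Waiting}
\label{sec:count}

A \emph{calendar} is an infinite sequence of disjoint frames in order of time,
called its \emph{slots}. Calendars are kept separately: taking a frame in one
does not take it in another. A pending transaction $T$ \emph{books} in a
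calendar in round $t$ by the following \emph{first-fit rule}:
\begin{quote}
Take the earliest slot that begins after round $t$ and has not already been
taken by a transaction conflicting with $T$.
\end{quote}
Bookings of the same round are considered in some order. A booking has
\emph{rank} $p$ if it takes the $p$th slot that begins after round $t$.

\begin{lemma}
\label{lem:count}
Let $L\ge1$ and $\rho L\le b$. Suppose that a scheduler books by the first-fit
rule and has two further properties.
\begin{itemize}
\item[(A)] After booking, a transaction neither finishes nor books again
before its slot begins.
\item[(B)] If a transaction generated in round $g$ is pending in round $t$,
and its bookings before round $t$ have rank at most $2bm$, then $t-g+1\le L$.
\end{itemize}
Then in every round (i) each shard is a destination of at most $2b$ pending
transactions, and (ii) every booking has rank at most $2bm$. Consequently, at
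most $2bs$ transactions are pending in any round, and the latency is at most
$L-1$.
\end{lemma}

\begin{proof}
We use induction on the round $t$, so assume (i) and (ii) for all earlier
rounds. By~(B), the transactions pending in round $t$ were all generated in
one interval of at most $L$ rounds. Since $\rho L+b\le2b$, (i) holds in
round~$t$.

Consider any booking made in a round $u\le t$, say by $T$ with rank $p$. For
$1\le q<p$, the $q$th slot after round $u$ was already taken by some
transaction $U_q$ conflicting with $T$. Put $U_p=T$. By~(A), the transactions
$U_1,\dots,U_p$ are distinct and pending in round $u$. Each has a destination
in $A(T)$, so (i) gives
\begin{equation}
\label{eq:rank}
p\le2b\,|A(T)|.
\end{equation}
In particular $p\le2bk$. Next, $U_q$ took its slot no later than round $u$, so
that booking had rank at least $q$. Applying \eqref{eq:rank} to it gives
$q\le2b\,|A(U_q)|$. Summing over $q$, and using (i) at each of the $s$ shards,
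\[
\frac{p^2}{2}\le\sum_{q=1}^pq\le2b\sum_{q=1}^p|A(U_q)|\le2b\cdot2bs .
\]
Hence also $p\le2b\sqrt{2s}$, and (ii) holds in round $t$.

The bound $2bs$ follows from (i), and the latency bound from (ii) and (B).
\end{proof}

\section{Scheduler for Uniform Model}
\label{sec:uniform}

At unit distances all shards can keep identical copies of one calendar, whose
slots are all the frames of scale $1$. This gives
Algorithm~\ref{alg:uniform}.

\begin{algorithm}[ht]
\caption{Basic Booking Scheduler (BBS), for a transaction $T$ generated in
round $g$}
\label{alg:uniform}
In round $g$, the home sends $T$ to all shards\;
In round $g+1$, every shard books the transactions of round $g$ in its copy of
the calendar, ordered by home index and then as listed by the home\;
In its slot, $T$ runs the voting exchange and finishes\;
\end{algorithm}

\subsection{Analysis for Algorithm~\ref{alg:uniform}}

\begin{theorem}[BBS stability]
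\label{thm:uniform}
In the uniform model, Algorithm~\ref{alg:uniform} is safe. If $b\ge1$ and
$\rho\le1/(8m+5)$, then at most $2bs$ transactions are pending in any round,
and the latency is at most $8bm+4$.
\end{theorem}

\begin{proof}
All copies of the calendar agree, so conflicting transactions get different
slots. This gives safety, and (A) is immediate. A transaction whose booking
has rank $p$ begins its slot by round $g+1+4p$ and finishes three rounds
later. So (B) holds with $L=8bm+5$. Since $\rho L\le b$,
Lemma~\ref{lem:count} applies.
\end{proof}

Let $\mu=\min\{k,\lceil\sqrt s\,\rceil\}$. Then
$8m+5\le(8\sqrt2+5)\mu<18\mu$. Theorem~\ref{thm:uniform} therefore covers the
rate $1/(18\mu)$, the queue bound $4bs$ and the latency $36b\mu$
of~\cite[Theorem~2]{ABK24}.

\section{Fully Distributed Scheduler}
\label{sec:distributed}

In the non-uniform model a broadcast may take far longer than $d$ rounds. A
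home can still learn which slots to avoid by asking the destinations. The
danger is that two conflicting transactions ask at the same time and then
choose the same slot. We prevent this by making the time at which a
transaction asks a booked slot too, in a calendar shared by fewer homes.

\subsection{Tree of Calendars}

For each \emph{label} $x\in\{1,\dots,2s-1\}$ and each scale $r$, define the
calendar
\[
K(x,r)=\text{the frames of scale $r$ whose index is congruent to $x$ modulo
$2$.}
\]
The labels form a binary tree with root $1$, in which $x<s$ has children $2x$
and $2x+1$. The leaf $s+i-1$ belongs to the home shard $S_i$. The tree is only
a naming scheme and is unrelated to the network. No shard is in charge of an
inner label. A booking with such a label is recorded by the destinations of
the transaction that made it.

\subsection{Fully Distributed Scheduling Algorithm}

In Algorithm~\ref{alg:distributed} a transaction climbs from the leaf of its
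home to the root, using each slot to book in the parent calendar. In its root
slot it runs the vote. If a root slot of a larger scale is in the way, it
doubles its scale and starts over. The home books in line~\ref{line:climb} in
the round in which it sends its decision. It executes line~\ref{line:leaf} in
the round in which $T$ is generated, and again in any round in which it
decides to cancel.

\begin{algorithm}[ht]
\caption{Distributed Booking Scheduler (DBS), for a transaction $T$ with home
$S_i$}
\label{alg:distributed}
$r\gets$ the smallest scale that is at least $d_T$\;
\While{$T$ is undecided}{
  $x\gets s+i-1$; the home books a slot $F$ of $K(x,r)$ from its own
  records\label{line:leaf}\;
  \While{$x>1$}{
    $x\gets\lfloor x/2\rfloor$\;
    Exchange in $F$: the destinations report the slots of $K(x,r)$ they have
    recorded, the home books the first future slot $F'$ of $K(x,r)$ not
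    reported, and the destinations record $F'$\label{line:climb}\;
    $F\gets F'$\;
  }
  Exchange in $F$: a destination replies \emph{busy} if it has recorded a slot
  containing $F$ in some $K(1,r')$ with $r'>r$, and otherwise it votes\;
  \eIf{some reply is busy}{
    the decision is to cancel the votes, which changes no account;
    $r\gets2r$\;
  }{
    the decision is to commit or abort $T$, according to the votes\;
  }
}
\end{algorithm}

\begin{example}
Let $s=4$. At a given scale, transactions of $S_1$ book with labels $4,2,1$,
and those of $S_2$ with labels $5,2,1$. The former make their label-$2$
bookings during even frames and the latter during odd frames, so the two
groups never make them at the same time.
\end{example}

\subsection{Analysis for Algorithm~\ref{alg:distributed}}

\begin{lemma}
\label{lem:safe}
For $s\ge2$, in Algorithm~\ref{alg:distributed}: (i) all bookings obey the
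first-fit rule, so conflicting transactions never take the same slot of a
calendar, and (ii) the scheduler is safe.
\end{lemma}

\begin{proof}
For (i), fix $r$ and use downward induction on $x$. In a leaf calendar a
single home makes all bookings, one after another. Now let $x<s$, and let two
conflicting transactions book in $K(x,r)$. Each does so during its slot in
$K(2x,r)$ or $K(2x+1,r)$. These two frames are different: by induction if they
come from the same child, and by parity if they do not. So one exchange ends
before the other begins, and a common destination reports the earlier booking
to the later transaction. Conversely, every slot reported to a transaction was
taken by one that conflicts with it. This proves~(i).

For (ii), suppose a shard $S$ votes on two transactions in intersecting slots
$F$ of $K(1,r)$ and $F'$ of $K(1,r')$, where $r\le r'$. Then $F\subseteq F'$,
and $r<r'$ by~(i). The root is not a leaf, so $S$ recorded $F'$ in
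line~\ref{line:climb}, in a frame that ended before $F'$ began. Hence $S$
replies \emph{busy} in $F$ instead of voting, a contradiction.
\end{proof}

\begin{theorem}[DBS stability]
\label{thm:main}
In the non-uniform model with $s\ge2$, Algorithm~\ref{alg:distributed} is
safe. If $b,d\ge1$ and
\[
\rho\le\frac{1}{160\,dm\log s},\qquad\text{where }m=\min\{k,\sqrt{2s}\},
\]
then at most $2bs$ transactions are pending in any round, and the latency is
at most $160\,bdm\log s$. In particular, with $c_1=230$,
condition~\eqref{eq:rate} implies the bounds~\eqref{eq:bounds}.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:safe} gives safety and the first-fit rule, and (A) holds by
construction. Put $L=160\,bdm\log s$, so that $\rho L\le b$. By
Lemma~\ref{lem:count}, it suffices to check~(B).

Every initial scale is below $2d$, and a transaction moves from $r$ to $2r$
only after some scale $r'\ge2r$ has been used. So all scales used are below
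$2d$, and being powers of two, they sum to less than $4d$. At each scale a
transaction books once for each label on its path to the root, that is, at
most $\lceil\log s\rceil+1\le2\log s$ times.

Slots of $K(x,r)$ begin every $8r$ rounds. So after a booking of scale $r$ and
rank at most $2bm$, a transaction books again or finishes within
$8r\cdot2bm+3r\le19\,bmr$ rounds. A transaction as in (B) first books in
round $g$. Adding these waits over its bookings before round $t$ gives
\[
t-g\le19\,bm\cdot4d\cdot2\log s=152\,bdm\log s\le L-1,
\]
which is (B).

The last assertion of the theorem holds because
$160\,m\le230\min\{k,\sqrt s\}$ and $\log s\le\log^2s$.
\end{proof}

\section{Discussion and Conclusions}
\label{sec:conclusion}

The stability bounds of~\cite{ABK24} need no decomposition of the network.
Distances only fix the length of a frame, symmetry is broken by the binary
digits of the shard indices, and a single first-fit count bounds every wait.
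Messages also stay small. A destination need only report slots that have not
begun, and under the hypotheses of Theorem~\ref{thm:main} it has at most $2b$
of those, by (A) and Lemma~\ref{lem:count}(i).

The proof does use the common round counter of~\cite{ABK24}, and we do not
extend it to the partially synchronous model of~\cite{ABK25}. Our rate also
keeps the factor $1/d$, because a shard waits for the decision on one vote
before casting the next. It would be interesting to know whether booking can
be combined with the batched commits of~\cite{ABK25} to remove this factor.

\begin{thebibliography}{99}
\small

\bibitem{ABK24}
R.~Adhikari, C.~Busch, and D.~R. Kowalski.
Stable blockchain sharding under adversarial transaction generation.
In \emph{SPAA}, 2024. arXiv:2404.04438.

\bibitem{ABK25}
R.~Adhikari, C.~Busch, and D.~R. Kowalski.
Near-optimal stability for distributed transaction processing in blockchain
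sharding. arXiv:2509.02421, 2025.

\bibitem{ABP24}
R.~Adhikari, C.~Busch, and M.~Popovic.
Fast transaction scheduling in blockchain sharding. arXiv:2405.15015, 2024.

\bibitem{ABP25}
R.~Adhikari, C.~Busch, and M.~Popovic.
On the efficiency of dynamic transaction scheduling in blockchain sharding.
arXiv:2508.07472, 2025.

\bibitem{ABCRSS96}
A.~Aggarwal, A.~Bar-Noy, D.~Coppersmith, R.~Ramaswami, B.~Schieber, and
M.~Sudan. Efficient routing in optical networks. \emph{J. ACM}, 43(6), 1996.

\bibitem{AGLP89}
B.~Awerbuch, A.~V. Goldberg, M.~Luby, and S.~A. Plotkin.
Network decomposition and locality in distributed computation.
In \emph{FOCS}, 1989.

\bibitem{AS90}
B.~Awerbuch and M.~Saks.
A dining philosophers algorithm with polynomial response time.
In \emph{FOCS}, pages 65--74, 1990.

\bibitem{BP92}
J.~Bar-Ilan and D.~Peleg.
Distributed resource allocation algorithms. In \emph{WDAG}, 1992.

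\bibitem{BKRSW01}
A.~Borodin, J.~Kleinberg, P.~Raghavan, M.~Sudan, and D.~P. Williamson.
Adversarial queuing theory. \emph{J. ACM}, 48(1), 2001.

\bibitem{BCKP22}
C.~Busch, B.~S. Chlebus, D.~R. Kowalski, and P.~Poudel.
Stable scheduling in transactional memory. arXiv:2208.07359, 2022.

\bibitem{BHPS22}
C.~Busch, M.~Herlihy, M.~Popovic, and G.~Sharma.
Dynamic scheduling in distributed transactional memory.
\emph{Distributed Computing}, 35, 2022.

\bibitem{GHR06}
A.~Gupta, M.~T. Hajiaghayi, and H.~R\"acke.
Oblivious network design. In \emph{SODA}, 2006.

\bibitem{KW06}
F.~Kuhn and R.~Wattenhofer.
On the complexity of distributed graph coloring.
In \emph{PODC}, pages 7--15, 2006.

\bibitem{Lam78}
L.~Lamport.
Time, clocks, and the ordering of events in a distributed system.
\emph{Commun. ACM}, 21(7):558--565, 1978.

\bibitem{PF77}
G.~L. Peterson and M.~J. Fischer.
Economical solutions for the critical section problem in a distributed system.
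In \emph{STOC}, 1977.

\end{thebibliography}

\end{document}
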